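# Fast Interior Point Methods over Product Domains with Blocks of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of minimizing $c^\top x$ subject to $A^\top x=b$ and $x\in K_1\times\cdots\times K_m$. Here $A\in\mathbb R^{n\times d}$ has full column rank, and each $K_i$ is a compact convex set with a $\nu$-self-concordant barrier. Zhang and Wright solve this problem to high accuracy in time $\widetilde O(nd+d^{5/2})$ when $\nu=1$ and every block has constant dimension.

We remove the restriction on the dimension. Let $\mathcal T\ge nd$ be the time needed to rescale $A$ once by the inverse square root of the barrier Hessian. For strictly feasible programs, given an interior point of each block, our randomized algorithm runs in time $\widetilde O(\mathcal T+d^{5/2})$ if $\nu=1$, and in time $\widetilde O(\sqrt\nu\,(\mathcal T+d^2\sqrt n))$ for every $\nu$. These bounds hide no polynomial in the block sizes.

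For Euclidean balls and truncated second-order cones of any dimension, $\mathcal T=O(nd)$. Hence sums of Euclidean norms can be minimized in time $\widetilde O(nd+d^{5/2})$, and bounded, strictly feasible second-order cone programs can be solved in time $\widetilde O(nd+d^3)$.

## 1 Introduction

Empirical risk minimization asks for a minimizer of $\sum_{i=1}^m f_i(A_iy-c_i)$ over $y\in\mathbb R^d$, where $A_i\in\mathbb R^{n_i\times d}$ and each $f_i$ is convex. The blocks are often large. For example, when $f_i$ is the Euclidean norm, a block can hold an entire group of observations. We work in the tall dense regime, where $n=\sum_i n_i$ is much larger than $d$ and the input has size $nd$.

By duality, such problems lead to linear optimization over a product domain:

$$\min\big\{c^\top x:\ A^\top x=b,\ x\in K:=K_1\times\cdots\times K_m\big\},\qquad K_i\subseteq\mathbb R^{n_i}.\tag{1}$$

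Linear programs, where the blocks are intervals, can be solved in time $\widetilde O(nd+d^{2.5})$ [BLL+21] using the weighted central path of Lee and Sidford [LS19]. Liu, Peng, Tang, Weng and Yang [LPT+25] obtained $\widetilde O(nd+d^6\sqrt n)$ for general blocks of constant dimension. Zhang and Wright [ZW26] improved this to $\widetilde O(nd+d^{2.5})$ when the blocks also have 1-self-concordant barriers.

Both results for convex blocks hide a polynomial in $\max_i n_i$, which multiplies the leading term $nd$. They therefore give no nearly linear bound for large blocks, even for Euclidean balls. This raises the following question.

*Can (1) be solved within the same running time when the blocks have arbitrary dimension?*

### 1.1 Our Results

For large blocks, the cost of working with a barrier $\phi_i$ must be made explicit. Let $\mathcal T_i\ge n_id$ be a known bound on the time for the following tasks at a point $x_i\in\operatorname{int}K_i$:

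- evaluating $\nabla\phi_i(x_i)$;
- computing $C_iA_i$ for a square matrix $C_i$ with $C_i^\top C_i=\nabla^2\phi_i(x_i)^{-1}$;
- applying $C_i$, $C_i^{-1}$ or their transposes to a vector.

We call $\mathcal T=\sum_i\mathcal T_i$ the *scaling time*.

**Theorem 1 (Main result, informal).** *Suppose that $A$ has full column rank, that each $K_i$ is compact and comes with a $\nu$-self-concordant barrier and an interior point, and that (1) is strictly feasible. With high probability, a randomized algorithm outputs a feasible $x$ whose cost is within $\delta$ of the optimum.*

*(a) If $\nu=1$, it takes $\widetilde O(\sqrt d)$ iterations and time $\widetilde O(\mathcal T+d^{2.5})$.*

*(b) For any $\nu$, it takes time $\widetilde O(\sqrt\nu\,(\mathcal T+d^2\sqrt n))\le\widetilde O(\sqrt\nu\,(\mathcal T+d^3))$.*

*The dimensions $n_i$ are arbitrary, and $\widetilde O$ hides only logarithmic factors.*

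When $n_i=O(1)$ we have $\mathcal T=O(nd)$, so part (a) recovers the bound of [ZW26]. It does so without their oracle for the Fenchel conjugate. The scaling time is also $O(nd)$ whenever each Hessian is a multiple of the identity plus a matrix of constant rank.

**Corollary 2.** *Let $A$ have full column rank, and let the block sizes be arbitrary. With high probability:*

1. *The function $\sum_i\|A_iy-c_i\|_2$ can be minimized to additive error $\delta$ in time $\widetilde O(nd+d^{2.5})$.*
2. *A strictly feasible program (1) with blocks $K_i=\{(u,z):\|z\|_2\le u\le R\}$ can be solved to additive error $\delta$ in time $\widetilde O(nd+d^2\sqrt n)$.*

To our knowledge, these are the first nearly linear high-accuracy bounds for general tall dense instances of either problem.

| Reference | Block dimension | Barrier parameter | Time |
|---|---|---|---|
| [LPT+25] | $O(1)$ | $O(1)$ | $nd+d^6\sqrt n$ |
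| [ZW26] | $O(1)$ | $1$ | $nd+d^{2.5}$ |
| Theorem 1(a) | any | $1$ | $\mathcal T+d^{2.5}$ |
| Theorem 1(b) | any | any $\nu$ | $\sqrt\nu\,(\mathcal T+d^2\sqrt n)$ |

Three qualifications apply. For an unstructured dense Hessian, $\mathcal T_i$ is the evaluation time plus $O(n_i^{\omega-1}(n_i+d))$, where $\omega$ is the matrix multiplication exponent, and this can exceed $n_id$. Part (b) uses $\widetilde O(\sqrt{\nu n})$ iterations. Finally, [ZW26] does not state a strict feasibility assumption. We use it only to satisfy $A^\top x=b$ exactly (Remark 17).

### 1.2 Related Work

**Fast interior point methods.** We use the mixed norm and the explicitly updated weights of [LS19], and the exponential potentials of [CLS19, LSZ19]. Sampling the primal update and repairing feasibility in the next step is due to [BLN+20, BLL+21]. The block Lewis weight condition, and the inequality (8) that controls it, come from [ZW26, Lemma 65]. Recent work treats finite sums of constant rank [JLSZ26] and constructs a Lee–Sidford barrier for semidefinite programs [SZ26].

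**Dynamic data structures.** Sampling rows through a tree of sketches appears in [BLL+21, LPT+25]. Inverse maintenance for tall programs was developed in [LS15, BLSS20]. Our version combines a dyadic update schedule, as in [vdB20], with the randomized range finder of [HMT11].

**Sums of norms.** Classical interior point methods take $\widetilde O(\sqrt m)$ iterations [XY97], each of which reads the whole matrix. Block Lewis weight sampling reduces the number of terms, at a cost polynomial in the inverse accuracy [MO25]. The geometric median is a special case with its own nearly linear algorithm [CLM+16].

## 2 Overview

### 2.1 Keeping the Noise out of the Geometry

In [ZW26], Hessians are evaluated at the randomly updated primal point. Their expected change is controlled by randomized smoothing, which introduces factors of $n_i$.

We evaluate every Hessian at the point $\hat x_i$ that is exactly central for the current *dual* slack. The dual variable takes an unsampled short step, so first-order operator norm bounds control the geometry. The sampled primal point only needs to stay near $\hat x$ and nearly feasible.

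### 2.2 Explicit Weights

The algorithm does not maintain the solution of a Lewis weight equation. It moves each weight toward the regularized leverage score of its block. A monotonicity inequality shows that an exponential potential of the mismatch stays bounded. This is the only place where $\nu=1$ is used. For general $\nu$, the weights stay fixed.

### 2.3 Implementation and Data Structures

Sampling a whole block costs $n_id$, so we sample individual rows of the rescaled matrix. No row leverage scores are stored, because a sketch tree can sample from them directly.

Changing one block may be an update of rank $n_i$. We therefore update the inverse according to its spectral error, and not according to which rows changed.

Finally, a block is rescaled only when a Poisson clock rings. The clock's rate dominates the block's speed.

## 3 Preliminaries

### 3.1 Notations

**Assumption 3.** The matrix $A$ has full column rank, and a number $R\ge2$ is given such that:

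1. $\|c\|_2\le R$, and each $K_i$ lies in the ball of radius $R$ about the origin;
2. for each $i$, we are given the center of a ball of radius $1/R$ inside $K_i$;
3. some $x^\circ$, not given, satisfies $A^\top x^\circ=b$, and each $x_i^\circ$ is the center of such a ball.

Let $\Lambda=\lceil\log^2(nR\nu/\delta)\rceil$, where $0<\delta<1$. By increasing $R$, we may assume that $\Lambda$ exceeds any absolute constant. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ hides a factor $\Lambda^{O(1)}$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(\Lambda)}$. This survives union bounds over polynomially many events.

For positive scalars or positive definite matrices, $X\approx_aY$ means $e^{-a}Y\preceq X\preceq e^aY$. We write $\|u\|_X=(u^\top Xu)^{1/2}$. Unmarked norms are Euclidean or operator norms.

We count operations on real numbers. Since $\omega<2.5$, an $\widetilde O(d)\times d$ matrix can be multiplied by a $d\times r$ matrix, for $r\le d$, in time $\widetilde O(d^2\sqrt r)$.

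### 3.2 Self-concordant Barriers

A barrier $\phi$ is $\nu$-self-concordant if $|\nabla^3\phi(x)[h,h,h]|\le2\|h\|_{\nabla^2\phi(x)}^3$ and $\|\nabla\phi(x)\|^2_{\nabla^2\phi(x)^{-1}}\le\nu$. Its Fenchel conjugate $\phi^*$ is also self-concordant. The following facts are standard [NN94, Nes04].

**Lemma 4.** *Let $\phi$ be a $\nu$-self-concordant barrier for a compact convex set $K$. For any vector $s$, put $\hat x=\nabla\phi^*(s)$ and $N=\nabla^2\phi^*(s)=\nabla^2\phi(\hat x)^{-1}$.*

1. *Along a curve $s(t)$ with speed $l=\|\dot s\|_N$, we have $-2lN\preceq\dot N\preceq2lN$.*
2. *We have $\|s\|_N^2\le\nu$, and $\langle s,x-\hat x\rangle\le\nu$ for all $x\in K$.*
3. *If $\|x-\hat x\|_{N^{-1}}<1$, then $x\in K$.*
4. *Suppose $\lambda=\|\nabla\phi(x)-s\|_{\nabla^2\phi(x)^{-1}}\le1/10$. Then $\|x-\hat x\|_{N^{-1}}=O(\lambda)$ and $\nabla^2\phi(x)^{-1}\approx_{O(\lambda)}N$. A Newton step on $\phi-\langle s,\cdot\rangle$ reduces $\lambda$ to $O(\lambda^2)$.*

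### 3.3 Sampling and Concentration

The leverage score of a row $B_j$ of a matrix $B$ is $\ell_j=B_j^\top(B^\top B)^{-1}B_j$. Let $\beta=\Lambda^{-\Theta(1)}$. We use the following facts.

**(F1)** [Tro15] Keep row $j$ independently with probability $p_j\ge\min\{1,\Lambda\beta^{-2}\ell_j/2\}$. Set $D_{jj}=1/p_j$ if the row is kept, and $D_{jj}=0$ otherwise. Then $B^\top DB\approx_{O(\beta)}B^\top B$ w.h.p.

**(F2)** [CLM+15] All $\ell_j$ can be computed within a factor $e^{\pm\beta}$ w.h.p., in time $\widetilde O(nd+d^{2.5})$.

**(F3)** [Pin94] Consider a martingale in a Euclidean space that starts at $0$, has increments of norm at most $\beta$, and has predictable quadratic variation $O(\Lambda\beta^2)$. W.h.p. its norm stays $O(\Lambda\beta)$, regardless of the dimension.

**(F4)** For a fixed matrix $X$ and independent standard Gaussian vectors $\zeta_1,\dots,\zeta_\Lambda$, we have $\sum_l\|X\zeta_l\|^2\ge\|X\|_F^2$ w.h.p. With $\Lambda\beta^{-2}$ such vectors, the average of $\|X\zeta_l\|^2$ is $\approx_{O(\beta)}\|X\|_F^2$ w.h.p.

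## 4 A Dimension-free Weighted IPM

The method has two modes. *Lewis mode* requires $\nu=1$ and sets $M=d$. *Fixed mode* allows any $\nu$ and sets $M=n$. The parameters are

$$\theta=\Lambda^{-1},\quad\gamma=\Lambda^{-3},\quad\epsilon=\gamma^2,\quad\alpha=\gamma^4,\quad\beta=\gamma^5,\quad\eta=\frac{\beta\gamma^2}{\sqrt{\nu M}},\quad v_i=M\Big(\frac{n_i}{n}+\frac{\mathcal T_i}{\mathcal T}\Big).$$

**States and potentials.** A state is a tuple $(x,y,w,\rho)$ with weights $w\in\mathbb R^m_{>0}$ and path parameter $\rho>0$. It determines

$$s_i=\frac{A_iy-c_i}{\rho w_i},\qquad \hat x_i=\nabla\phi_i^*(s_i),\qquad N_i=\nabla^2\phi_i^*(s_i),\qquad e_i=x_i-\hat x_i,$$

and the matrices

$$H=\sum_i w_i^{-1}A_i^\top N_iA_i,\qquad H'=\sum_iw_i^{-1-\theta}A_i^\top N_iA_i.$$

We write $\|u\|_i=\|u\|_{N_i^{-1}}$. In fixed mode, $w=v$ at all times. In Lewis mode, we also define

$$\sigma_i=w_i^{-1-\theta}\operatorname{tr}\big(A_i^\top N_iA_iH'^{-1}\big),\qquad\tau_i=\sigma_i+v_i,\qquad q_i=\log(\tau_i/w_i).$$

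Primed objects are used only in Lewis mode. The two potentials are

$$\Psi=\sum_i\psi_i,\quad\psi_i=\cosh(\|e_i\|_i/\epsilon),\qquad\qquad\Psi'=\sum_i\psi_i',\quad\psi_i'=\exp(|q_i|/\gamma).$$

**Definition 5.** A state is *centered* if:

1. $\|e_i\|_i\le\Lambda\epsilon$ for all $i$;
2. $\|A^\top x-b\|_{H^{-1}}\le\beta\gamma^2$;
3. in Lewis mode, $|q_i|\le\Lambda\gamma$ for all $i$.

Every centered state satisfies

$$w_i\ge0.9v_i,\qquad\sum_iw_i\le3.5M,\qquad w_i^{-1}\operatorname{tr}(A_i^\top N_iA_iH^{-1})\le2w_i.\tag{2}$$

In fixed mode, the last left-hand side is at most $n_i\le w_i$. In Lewis mode, $\sum_i\tau_i=3d$ and $w_i\approx_{\Lambda\gamma}\tau_i$. Hence $|\log w_i|=O(\sqrt\Lambda)$ and $w_i^\theta\approx_{0.01}1$, which gives (2).

**Approximations.** The algorithm works with stale information about each block.

**Definition 6.** A *record* for block $i$ consists of $\bar s_i,\bar w_i,\bar e_i,\bar q_i$ and a matrix $\bar N_i=C_i^\top C_i$. It is *valid* if

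$$\|\bar s_i-s_i\|_{N_i}\le\alpha,\quad \bar w_i\approx_\alpha w_i,\quad \|\bar e_i-e_i\|_i\le\alpha,\quad |\bar q_i-q_i|\le\alpha,\quad\bar N_i\approx_\alpha N_i.$$

The entry $\bar q_i$ is omitted in fixed mode.

Let $B$ and $B'$ have row blocks $B_i=\bar w_i^{-1/2}C_iA_i$ and $B_i'=\bar w_i^{-\theta/2}B_i$. For $p\in\mathbb R^m$, put

$$\|p\|_{\bar w}=\Big(\sum_i\bar w_ip_i^2\Big)^{1/2},\qquad\|p\|_{\rm mix}=\max\{\|p\|_\infty,\ \|p\|_{\bar w}/\gamma\}.$$

For a block vector, these norms are applied to the vector of local norms $\|\cdot\|_i$.

**Definition 7.** The *amplitudes* of $\bar\psi\in\mathbb R^m_{>0}$ are $a_i=\min\{1,\bar\psi_i/(\mu\bar w_i)\}$, where $\mu>0$ is chosen so that $\|a\|_{\bar w}=\gamma$. Such a $\mu$ exists because $\sum_i\bar w_i\ge1$.

**Definition 8.** A random diagonal matrix $D$, with blocks $D_i$, is a *valid sample* for $g\in\mathbb R^n$ if:

1. $\mathbb ED=I$;
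2. $\|(D_i-I)g_i\|\le\beta$ always, and $\mathbb E\|(D_i-I)g_i\|^2\le\beta\|g_i\|$;
3. $B^\top DB\approx_\alpha B^\top B$ w.h.p.

**Algorithm 1: ShortStep.** The input is a state, its records, and a matrix $G$ with $GG^\top\approx_\alpha H^{-1}$.

1. Choose $\bar\psi_i\approx_\gamma\cosh(\|\bar e_i\|_{\bar N_i^{-1}}/\epsilon)$, and let $a$ be its amplitudes. Put $f_i=\bar e_i/\|\bar e_i\|_{\bar N_i^{-1}}$, or $f_i=0$ if $\bar e_i=0$.
2. In Lewis mode, choose $\bar\psi_i'\approx_\gamma\exp(|\bar q_i|/\gamma)$, and let $a'$ be its amplitudes. Put $z_i=\beta a_i'\operatorname{sign}(\bar q_i)$, with $\operatorname{sign}(0)=1$. In fixed mode, put $a'=z=0$.
3. Put $u_i=(\eta-z_i)\bar N_i\bar s_i-\beta\gamma a_if_i$.
4. Put $h=-GG^\top(A^\top u+A^\top x-b)$ and $g_i=C_iA_ih/\bar w_i$.
5. Draw a valid sample $D$ for $g$, and return
$$x_i^+=x_i+u_i+C_i^\top D_ig_i,\qquad y^+=y+\rho h,\qquad w_i^+=e^{z_i}w_i,\qquad\rho^+=e^{-\eta}\rho.$$

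**Lemma 9.** *Suppose the state is centered and the records are valid. Then $\mathbb E\Psi^+\le\Psi+m$, and in Lewis mode $\Psi'^+\le\Psi'+m$. Moreover, w.h.p. the new state satisfies condition 2 of Definition 5.*

**Outline of analysis.** Section 4.1 gives a Hölder-type inequality, and Section 4.2 bounds the movement in one step. Sections 4.3 and 4.4 prove Lemma 9. Its hypotheses are assumed throughout this section.

### 4.1 A Supporting Lemma

**Lemma 10.** *Let $a$ be the amplitudes of $\bar\psi$, and put $S=\sum_i\bar\psi_ia_i$. Then $\bar\psi_i=\mu\kappa_i\bar w_ia_i$, where $\kappa_i\ge1$, and $\kappa_i>1$ only if $a_i=1$. Furthermore,*

$$S=\mu\gamma^2+\mu\sum_i(\kappa_i-1)\bar w_i,\qquad\sum_i\bar\psi_i|p_i|\le S\|p\|_{\rm mix}\quad\text{for all }p.$$

*Proof.* The representation of $\bar\psi_i$ and the formula for $S$ follow from Definition 7. By Cauchy–Schwarz,

$$\sum_i\bar\psi_i|p_i|=\mu\sum_i\bar w_ia_i|p_i|+\mu\sum_i(\kappa_i-1)\bar w_i|p_i|\le\mu\gamma\|p\|_{\bar w}+(S-\mu\gamma^2)\|p\|_\infty.$$

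The right-hand side is at most $S\|p\|_{\rm mix}$. ∎

### 4.2 Stability of Variables

Interpolate the step by $y(t)=y+t\rho h$, $w_i(t)=e^{tz_i}w_i$ and $\rho(t)=e^{-t\eta}\rho$, for $t\in[0,1]$. This curve does not depend on $D$. Put

$$l_i=\|\dot s_i(t)\|_{N_i(t)},\qquad\chi_i=\|g_i\|+\beta a_i'+\beta\gamma a_i+\sqrt\nu\,\eta.$$

**Lemma 11.** *The following hold for all $t\in[0,1]$.*

1. *$\|h\|_H=O(\beta\gamma)$ and $\|\chi\|_{\rm mix}=O(\beta)$.*
2. *$l_i=O(\chi_i)$ and $\|l\|_{\rm mix}\le(1+O(\gamma))\beta$.*
3. *$e_i^+-e_i=-\beta\gamma a_if_i+C_i^\top(D_i-I)g_i+\Delta_i$, where $\Delta_i$ does not depend on $D$ and $\|\Delta_i\|_i=O(\alpha\chi_i)$.*
4. *$\|H^{-1/2}\dot HH^{-1/2}\|_F=O(\beta\gamma)$. In Lewis mode, the same holds for $H'$.*

*Proof.* Recall that $z\ne0$ only if $\nu=1$. By Lemma 4(2),

$$\|u_i\|_i\le(1+O(\alpha))\big(\beta a_i'+\beta\gamma a_i+\sqrt\nu\,\eta\big).$$

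We have $\|a\|_{\rm mix},\|a'\|_{\rm mix}\le1$, and (2) gives $\|\sqrt\nu\,\eta\mathbf 1\|_{\rm mix}\le2\beta\gamma$. Therefore

$$\|u\|_{\rm mix}\le(1+O(\gamma))\beta.\tag{3}$$

By Cauchy–Schwarz, $\|A^\top u\|_{H^{-1}}^2\le\sum_iw_i\|u_i\|_i^2$. Together with Definition 5(2), this gives $\|h\|_H=O(\beta\gamma)$.

Next, $\sum_i\bar w_i\|g_i\|^2=\|Bh\|^2=O(\beta^2\gamma^2)$. By (2),

$$\|g_i\|^2\le\bar w_i^{-1}\operatorname{tr}(B_iH^{-1}B_i^\top)\,\|h\|_H^2=O(\|h\|_H^2).\tag{4}$$

This proves part 1.

Put $\tilde u_i=u_i+C_i^\top g_i$. If $h$ were replaced by $h_0=-(B^\top B)^{-1}A^\top u$, then $\tilde u$ would be the orthogonal projection of $u$ onto $\ker A^\top$ for the quadratic form $\sum_i\bar w_i\|\cdot\|_{\bar N_i^{-1}}^2$. Since $\|h-h_0\|_H=O(\beta\gamma^2)$, we obtain $\|\tilde u\|_{\bar w}\le(1+O(\gamma))\beta\gamma$. By (3) and (4), also $\|\tilde u_i\|_i\le(1+O(\gamma))\beta$. Thus

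$$\|\tilde u\|_{\rm mix}\le(1+O(\gamma))\beta.\tag{5}$$

Along the curve,

$$\dot s_i(t)=(\eta-z_i)s_i(t)+e^{t(\eta-z_i)}A_ih/w_i.$$

As long as $N_i(t)\approx_1N_i$, this gives $l_i=O(\chi_i)$. Lemma 4(1) and continuity then show that $N_i(t)\approx_{O(\chi_i)}N_i$ on all of $[0,1]$. Replacing the exact quantities by their records yields

$$\frac{d}{dt}\hat x_i=N_i(t)\dot s_i(t)=\tilde u_i+\beta\gamma a_if_i+O(\alpha\chi_i),\tag{6}$$

with the error measured in $\|\cdot\|_i$. The local norm of the left-hand side is $l_i$, so (5) proves part 2. For part 3, subtract the integral of (6) from $x_i^+-x_i=\tilde u_i+C_i^\top(D_i-I)g_i$.

For part 4, let $P$ be the orthogonal projection onto the column space of the matrix with blocks $w_i^{-1/2}N_i^{1/2}A_i$. Put $Y_i=N_i^{-1/2}\dot N_iN_i^{-1/2}$, so that $\|Y_i\|\le2l_i$. Let $\Gamma$ be block diagonal with blocks $\Gamma_i=Y_i-z_iI$. By (2), which persists along the curve up to a factor $1+O(\beta)$,

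$$\|H^{-1/2}\dot HH^{-1/2}\|_F^2=\|P\Gamma P\|_F^2\le\sum_i\operatorname{tr}(P_{ii})\|\Gamma_i\|^2=O(\beta^2\gamma^2).\tag{7}$$

For $H'$, use the blocks $w_i^{-(1+\theta)/2}N_i^{1/2}A_i$ and $\Gamma_i=Y_i-(1+\theta)z_iI$. ∎

### 4.3 Potential Analysis

*Proof of Lemma 9 for $\Psi$.* First hold the norm $\|\cdot\|_i$ fixed at its value before the step. The Hessian of $e\mapsto\cosh(\|e\|_i/\epsilon)$ is bounded by $\epsilon^{-2}$ times the function value, in every dimension. By Lemma 11(3), the increment of $e_i$ has norm $O(\beta)\le\epsilon$ and second moment $O(\beta\chi_i)$.

If $\|e_i\|_i\ge\epsilon$, then $f_i$ is within $O(\alpha/\epsilon)$ of $e_i/\|e_i\|_i$. The derivative in direction $f_i$ is then at least $0.7\psi_i/\epsilon$. Otherwise $\psi_i\le2$, and that derivative has absolute value at most $2/\epsilon$. By Taylor's formula, the expected change in the fixed norm is at most

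$$-\frac{\beta\gamma}{\epsilon}(0.7a_i\psi_i-4)+O\Big(\frac\alpha\epsilon+\frac\beta{\epsilon^2}\Big)\psi_i\chi_i.$$

The norm itself changes by a factor $1+O(\chi_i)$. Since $\|e_i^+\|_i\le2\Lambda\epsilon$, this adds $O(\Lambda\psi_i\chi_i)$.

Now use $\psi_i\approx_{O(\gamma)}\bar\psi_i$, Lemma 10 and Lemma 11(1). Since $\gamma/\epsilon=\Lambda^3$, we get

$$\mathbb E\Psi^+-\Psi\le-\tfrac12\Lambda^3\beta S+O(\Lambda\beta S)+4\Lambda^3\beta m\le m.\qquad∎$$

*Proof of Lemma 9 for $\Psi'$.* Let $P$ and $\Gamma=Y-(1+\theta)Z$ be the matrices associated with $H'$ in the proof of Lemma 11, where $Z$ has blocks $z_iI$. Then $\sigma_i=\operatorname{tr}P_{ii}$, and differentiation gives

$$\dot\sigma_i=\operatorname{tr}(\Gamma_iP_{ii})-o_i,\qquad o_i:=\operatorname{tr}\big((P\Gamma P)_{ii}\big),\qquad\dot q_i=\dot\sigma_i/\tau_i-z_i.$$

Let $E_i$ be the coordinate projection onto block $i$. Then $o_i=\langle E_iP,E_iP\Gamma P\rangle$ and $\|E_iP\|_F^2=\sigma_i$. Hence

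$$|o_i|\le\sigma_i\|P\Gamma P\|_F,\qquad\sum_io_i^2/\tau_i\le\|P\Gamma P\|_F^2.$$

Along the curve, $\tau_i\approx_{O(\Lambda\gamma)}\bar w_i$. So (7) implies $\|\dot q\|_{\rm mix}=O(\beta)$.

*A bound over all blocks.* Put $\tilde Z=(I-P)ZP$ and $\tilde Y=(I-P)YP$. As in [ZW26, Lemma 65],

$$\sum_iz_i\dot\sigma_i=\langle\tilde Z,\tilde Y\rangle-(1+\theta)\|\tilde Z\|_F^2\le\frac{\|YP\|_F^2}{4(1+\theta)}\le\frac{\sum_i\sigma_il_i^2}{1+\theta}.\tag{8}$$

We have $\|z\|_{\bar w}=\beta\gamma$ and $\|l\|_{\bar w}\le(1+O(\gamma))\beta\gamma$. Replacing $\tau$ by $\bar w$ costs $O(\Lambda\gamma)\beta^2\gamma^2$, and $\Lambda\gamma=\theta^2$. Therefore

$$\sum_i\bar w_iz_i\dot q_i\le\Big(\frac1{1+\theta}-1+O(\theta^2)\Big)\beta^2\gamma^2\le-\frac\theta2\beta^2\gamma^2.\tag{9}$$

*A bound for a block with $a_i'=1$.* Here $|z_i|=\beta$ and $l_i\le(1+O(\gamma))\beta$. Thus

$$z_i\dot q_i\le\frac{\sigma_i}{\tau_i}\big(2\beta l_i-(1+\theta)\beta^2+O(\beta^2\gamma)\big)-\beta^2\le-\frac\theta2\beta^2.\tag{10}$$

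*Combining the bounds.* Apply Lemma 10 to $\bar\psi'$, and let $S'=\sum_i\bar\psi_i'a_i'$. By (9) and (10),

$$\sum_i\bar\psi_i'\operatorname{sign}(\bar q_i)\dot q_i=\frac\mu\beta\sum_i\kappa_i\bar w_iz_i\dot q_i\le-\frac\theta2\beta S'.$$

Along the curve, $\psi_i'\approx_{O(\gamma)}\bar\psi_i'$. By Lemma 10, replacing $\bar\psi_i'$ by $\psi_i'$ costs $O(\gamma\beta S')$. The signs of $q_i$ and $\bar q_i$ differ only when $|q_i|\le2\alpha$, and such a block contributes $O(\beta)$. So for almost every $t$,

$$\gamma\dot\Psi'\le-\tfrac12\theta\beta S'+O(\gamma\beta S')+O(\beta m)\le\gamma m.$$

Integrating over $[0,1]$ proves the claim. ∎

### 4.4 Feasibility

By the definition of $h$,

$$A^\top x^+-b=\big(B^\top DB-(GG^\top)^{-1}\big)h.$$

W.h.p., both matrices on the right are $\approx_{O(\alpha)}H$. The residual therefore has $H^{-1}$-norm $O(\alpha\beta\gamma)$. Since $H^+\approx_{O(\beta)}H$, condition 2 of Definition 5 holds after the step. This completes the proof of Lemma 9. ∎

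## 5 Data Structures

### 5.1 Row Sampling

**Lemma 12.** *There is a data structure for a matrix $X\in\mathbb R^{n\times d}$ with these operations:*

- *Initialize, in time $\widetilde O(nd)$.*
- *Replace a row, in time $\widetilde O(d)$.*
- *Given $h$, generate independent Poisson counts with means $(X_j^\top h)^2$ and list the nonzero ones, in expected time $\widetilde O(d+d\|Xh\|^2)$.*

*Over polynomially many adaptive operations, its answers can be coupled with exactly distributed answers so that they agree w.h.p.*

*Proof.* Arrange the rows in a binary tree of depth $L=O(\log n)$. Each node stores a Johnson–Lindenstrauss sketch, with $\widetilde O(1)$ rows, of the submatrix below it. In time $\widetilde O(d)$, the sketch estimates the sum of $(X_j^\top h)^2$ below the node within a factor $e^{\pm1/(4L)}$.

Define the *rate* of a node of height $k$ to be its estimate times $e^{(k+1)/L}$. If the estimates are accurate, each rate dominates the sum of the children's rates. Each leaf rate dominates $(X_j^\top h)^2$, and the root rate is $O(\|Xh\|^2)$.

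Generate a Poisson number of tokens with mean equal to the root rate. Send a token to a child with probability equal to the ratio of the rates, and otherwise discard it. At leaf $j$, accept with probability $(X_j^\top h)^2$ divided by the leaf rate. By Poisson thinning, the resulting counts have exactly the required law.

Thus the process agrees in law with the exact process until some estimate is inaccurate. In the exact process, all operations are independent of the sketches. A union bound shows that w.h.p. no estimate is inaccurate. ∎

Suppose $\pi_j$ is the sum of a constant and $\widetilde O(1)$ terms of the form $(X_j^\top h)^2$. Generate counts with means $\Lambda\pi_j$. Keep each row with a nonzero count with probability

$$(1-e^{-\Lambda})\min\{1,\pi_j\}\big/\big(1-e^{-\Lambda\pi_j}\big)\le1.$$

Up to a coupling that succeeds w.h.p., this keeps the rows independently with probabilities $\min\{1,\pi_j\}$. The expected time is $\widetilde O(d+d\sum_j\pi_j)$. We call this *sampling with rates $\pi$*, and we form $D$ as in (F1). From now on we analyze the process with exact sampling.

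### 5.2 Inverse Maintenance

For positive definite matrices, $\operatorname{dist}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$ is the geodesic distance for the length element $\|X^{-1/2}\dot XX^{-1/2}\|_F$.

**Lemma 13.** *Let $\Lambda^{-O(1)}\le\xi\le1/\Lambda$. Let $H_0,\dots,H_T$ be a possibly adaptive sequence of polynomial length with $\operatorname{dist}(H_k,H_{k+1})\le\xi$. Suppose that at time $k$ we receive $\widehat H_k\approx_\xi H_k$ as a sum of $\widetilde O(d)$ rank-one matrices.*

*Then w.h.p. we can maintain $G$ with $GG^\top\approx_{O(\xi\log2d)}H_k^{-1}$. The update at time $k$ has rank at most a known number $r_k\le d$ and takes time $\widetilde O(d^2\sqrt{r_k})$, where $\sum_k\sqrt{r_k}=\widetilde O(T+\sqrt d)$.*

*Proof.* Let $L$ be least with $4^L\ge d$. The *level* of $k$ is the largest $l\le L$ such that $2^l$ divides $k$. After a time of level $l$, we ensure that

$$G^\top H_kG\approx_{\xi_l}I,\qquad\xi_l:=6\xi(L+1-l),$$

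using an update of rank at most $r^{(l)}:=(l+2)4^l$.

If $r^{(l)}\ge d$, recompute $G$ from a Cholesky factorization of $\widehat H_k$. This covers level $L$. Otherwise, put $r=r^{(l)}$ and $E=G^\top\widehat H_kG$. By the guarantee at time $k-1$, the spectrum of $E$ lies in $[1/2,2]$.

*Few eigenvalues need correction.* Time $k-2^l$ has level greater than $l$. Let $G_{\rm old}$ be the matrix after that time. The updates since then have total rank at most

$$\sum_{j<l}2^{l-j-1}(j+2)4^j=l\,4^l/2.$$

Also, $\operatorname{dist}(H_{k-2^l},H_k)\le2^l\xi$. So these two quadratic forms agree within a factor $e^{\pm\xi}$ on a subspace $V$ of codimension at most $4^l$.

The vectors $p$ with $Gp=G_{\rm old}\,p\in V$ form a subspace of codimension at most $r/2$. On it, $p^\top Ep\approx_{\xi_{l+1}+2\xi}\|p\|^2$. By the Courant–Fischer theorem, at most $r$ eigenvalues $\lambda$ of $E$ satisfy $|\log\lambda|>\xi_{l+1}+2\xi$.

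*Isolating these eigenvalues.* The standard polynomial approximation of a step function gives a polynomial of degree $\widetilde O(1)$ that maps $[1/2,2]$ into $[0,1]$ and is within $e^{-4\Lambda}$ of

- $0$, where $|\log\lambda|\le\xi_{l+1}+2\xi$;
- $1$, where $|\log\lambda|\ge\xi_{l+1}+3\xi$.

Multiply it by a polynomial that approximates $\lambda^{-1/2}-1$ within $e^{-4\Lambda}$. Let $F$ be the product evaluated at $E$. Then $F$ has at most $r$ eigenvalues of magnitude above $e^{-3\Lambda}$, and

$$(I+F)E(I+F)\approx_{\xi_{l+1}+4\xi}I.$$

*Computing the update.* Draw a Gaussian matrix $\Omega\in\mathbb R^{d\times r}$. Use a QR factorization to obtain the projection $Q$ onto an $r$-dimensional space containing the range of $F\Omega$. In an eigenbasis of $F$, let $\Omega_1$ be the rows of $\Omega$ for the $r$ eigenvalues of largest magnitude, and let $\Omega_2$ be the other rows. By [HMT11, Theorem 9.1],

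$$\|(I-Q)F\|\le e^{-3\Lambda}\big(1+\|\Omega_2\Omega_1^{-1}\|\big).$$

W.h.p. this is at most $e^{-\Lambda}$, since $\|\Omega_1^{-1}\|\le e^\Lambda$ w.h.p. The update $G\leftarrow G(I+QF)$ therefore achieves accuracy $\xi_l$ with respect to $H_k$.

The update uses $\widetilde O(1)$ products with $d\times r$ matrices, so it takes time $\widetilde O(d^2\sqrt r)$. Level $l$ occurs at most $1+T/2^l$ times, which gives the bound on $\sum_k\sqrt{r_k}$. ∎

## 6 Implementation of the Path Following Algorithm

### 6.1 Initial and Final Processing

Call an instance *prepared* if Assumption 3(1) holds, $A$ has full column rank, and we are given $x^0$ with

$$A^\top x^0=b,\qquad\|\nabla\phi_i(x_i^0)\|_{\nabla^2\phi_i(x_i^0)^{-1}}\le\beta\quad\text{for all }i.$$

**Lemma 14.** *For a prepared instance, a centered state with $\Psi,\Psi'\le2m$ and $\rho=2nR^2/\beta$ can be found w.h.p. in time $\widetilde O(\mathcal T+d^{2.5})$.*

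*Proof.* Take $x=x^0$ and $y=0$. Dikin ellipsoids lie in $K_i$, so $\nabla^2\phi_i(x_i^0)^{-1}\preceq R^2I$. For weights $w_i\ge v_i/2$, the local norm of $s_i$ at $x_i^0$ is therefore at most $\beta$. Lemma 4(4) gives $\|e_i\|_i=O(\beta)$ and $N_i\approx_{O(\beta)}\nabla^2\phi_i(x_i^0)^{-1}$.

In Lewis mode it remains to choose $w$. Freeze $N_i$ at $\nabla^2\phi_i(x_i^0)^{-1}$. Following [CP15], start from $w=v$ and iterate

$$w_i\leftarrow\big(w_i^{1+\theta}\tau_i\big)^{1/(2+\theta)}=\Big(\operatorname{tr}(A_i^\top N_iA_iH'^{-1})+v_iw_i^{1+\theta}\Big)^{1/(2+\theta)}.$$

This map contracts the sup-norm distance between logarithms by the factor $(1+\theta)/(2+\theta)\le2/3$. It moves $\log w_i$ by $q_i/(2+\theta)$. So after $O(\Lambda)$ iterations, each evaluated using (F2), we have $\|q\|_\infty=O(\beta)$. ∎

**Lemma 15.** *From a centered state with valid records and a matrix $G$ as in Algorithm 1, we can compute w.h.p., in time $\widetilde O(\mathcal T+d^{2.5})$, a point $x\in K$ with $A^\top x=b$ and*

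$$c^\top x-\Big(b^\top y-\sum_i\max_{p\in K_i}\langle A_iy-c_i,p\rangle\Big)\le7\nu M\rho.\tag{11}$$

*In particular, $x$ is within $7\nu M\rho$ of optimal.*

*Proof.* Put $h=-GG^\top(A^\top x-b)$, and add $\bar N_iA_ih/\bar w_i$ to every $x_i$. This multiplies the $H^{-1}$-norm of the residual by $O(\alpha)$. By (4), it moves each block by $O(\|h\|_H)$. After $\Lambda$ repetitions, the residual is at most $e^{-\Lambda}$ and each block has moved by $O(\beta)$.

Next, use (F2) and (F1) to sample $\widetilde O(d)$ rows of $B$, with all probabilities at least $d/n$. Put $h=-(B^\top DB)^{-1}(A^\top x-b)$, and add $C_i^\top D_iC_iA_ih/\bar w_i$ to $x_i$. The residual becomes exactly zero, and each block moves by $O(ne^{-\Lambda})$.

Now $\|x_i-\hat x_i\|_i<1$, so $x\in K$. By Lemma 4(2), $\langle s_i,p-x_i\rangle\le\nu+\sqrt\nu$ for every $p\in K_i$. Multiply by $\rho w_i$, sum over $i$, and use (2) to obtain (11). The expression in parentheses in (11) is a lower bound on the optimum. ∎

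**Lemma 16.** *Under Assumption 3, problem (1) reduces in time $\widetilde O(\sqrt\nu\,\mathcal T)$ to two prepared instances. Each has one additional interval block, and its radius and inverse accuracy are polynomial in $nR/\delta$.*

*Proof.* From the given interior points, standard auxiliary path following [Nes04] finds approximate analytic centers $x_i^0$ in $\widetilde O(\sqrt\nu)$ Newton steps per block. Introduce a scalar $\zeta$ and the constraint

$$A^\top x+\zeta(b-A^\top x^0)=b.$$

The point $(x^0,1)$ satisfies it. The logarithmic barrier of an interval with midpoint $1$ is 1-self-concordant and is minimized at $1$. So both of the following instances are prepared.

First, minimize $\zeta$ over $K\times[-1,3]$. The point $x^\circ+(x^\circ-x^0)/(2R^2)$ is feasible with $\zeta=-1/(2R^2)$. Solving to accuracy $1/(4R^2)$ therefore gives $(x^{(1)},\zeta_1)$ with $\zeta_1\le-1/(4R^2)$.

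Second, minimize $c^\top x+\Xi\zeta$ over $K\times[0,2]$, where $\Xi=8R^4\sqrt m$. Solving to accuracy $\delta$ gives $(x^{(2)},\zeta_2)$ with $c^\top x^{(2)}+\Xi\zeta_2\le{\rm OPT}+\delta$.

Put $\lambda=\zeta_2/(\zeta_2-\zeta_1)\le4R^2\zeta_2$ and $x=\lambda x^{(1)}+(1-\lambda)x^{(2)}$. Then $x\in K$ and $A^\top x=b$. Moreover,

$$c^\top x\le c^\top x^{(2)}+2R^2\sqrt m\,\lambda\le{\rm OPT}+\delta.\qquad∎$$

**Remark 17.** Suppose Assumption 3(3) is replaced by mere feasibility. Solve only the second instance, with $\Xi=3R^2\sqrt m/\delta$. This gives $x\in K$ with $c^\top x\le{\rm OPT}+\delta$ and $\|A^\top x-b\|\le\delta\|A^\top x^0-b\|$.

### 6.2 Short-Step Implementation

**Classes.** Choose $\bar\psi_i$ and $\bar\psi_i'$ so that $\log(\bar\psi_i/\bar w_i)$ and $\log(\bar\psi_i'/\bar w_i)$ are multiples of $\gamma$. Group the blocks by these two numbers and by the sign of $\bar q_i$. There are $\widetilde O(1)$ classes, and $a_i$, $a_i'$ and $z_i$ are constant on each class.

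Each class stores the sums of $\bar w_i$, of $A_i^\top\bar N_i\bar s_i$ and of $A_i^\top f_i$ over its members. These give the amplitudes and $A^\top u$ in time $\widetilde O(d)$.

Each class also stores running sums of its values of $a_i$ and $z_i$. Each block accumulates its sparse vectors $D_ig_i$. From this data, $x_i$ and $w_i$ can be recovered in time $O(\mathcal T_i)$. The vectors $y$ and $A^\top x-b$ are stored explicitly.

**Matrices.** We keep Lemma 12 structures for the three matrices with blocks $B_i$, $C_iA_i/\bar w_i$ and $\sqrt{n_i}\,C_iA_i/\bar w_i$. We keep Lemma 13 structures $G$ for $H$ and $G'$ for $H'$. Here $\xi$ is a sufficiently large constant times $\Lambda\beta$.

**Refreshing a block.** Each block stores the point $\bar x_i$ at which $C_i$ was computed. A refresh does the following.

1. Recover $x_i$, $w_i$ and $s_i$, and set $\bar s_i=s_i$ and $\bar w_i=w_i$.
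2. Move $\bar x_i$ by one Newton step on $\phi_i-\langle s_i,\cdot\rangle$. Recompute $C_i$ and $C_iA_i$, and set $\bar e_i=x_i-\bar x_i$.
3. In Lewis mode, compute an estimate $\bar\sigma_i$ of $\|B_i'G'\|_F^2$ by (F4). Set $\bar q_i=\log((\bar\sigma_i+v_i)/\bar w_i)$.
4. Update the classes and the sampling structures.

The products of $G'$ with fresh Gaussian vectors are computed once per iteration. A refresh then takes time $\widetilde O(\mathcal T_i)$.

Initially, we set $\bar x_i=x_i^0$, build $G$ and $G'$ using (F1) and (F2), and refresh every block.

**Algorithm 2: Implementation of ShortStep.** Below, $j$ indexes rows, and $i$ is the block containing row $j$.

1. Compute the amplitudes, $A^\top u$ and $h$.
2. Draw Gaussian vectors $\zeta_1,\dots,\zeta_\Lambda$, and define
$$\pi_j^0=\Lambda\beta^{-2}\sum_l(B_j^\top G\zeta_l)^2,\qquad\pi_j=\pi_j^0+\frac{\sqrt M\,n_ig_j^2}{\beta^2}+\frac1{\sqrt M}.$$
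Sample $D$ with rates $\pi$, and perform the update of Algorithm 1.
3. Sample $D^0$ with rates $\pi^0$. Update $G$ using $B^\top D^0B$. In Lewis mode, update $G'$ using $B'^\top D^0B'$. Let $J$ be the change in $G'$, and let $r$ be its rank bound.
4. Give block $i$ a Poisson count with mean
$$\lambda_i=\sqrt M\Big(\frac{\|g_i\|^2}{\beta^2}+a_i^2+a_i'^2\Big)+\frac1{\sqrt M}.$$
In Lewis mode, draw fresh Gaussian vectors and add a count with mean
$$\lambda_i'=\frac1\beta\Big(\sqrt{d/r}\sum_{l\le\Lambda}\frac{\|B_iJ\zeta_l\|^2}{\bar w_i}+\sqrt{r/d}\Big).$$
5. Refresh every block with a nonzero count.

The vector $g$ is never formed in full. The terms involving $g$, $G$ or $J$ are generated by Lemma 12. All other terms are constant on classes.

**Lemma 18.** *Start from the state of Lemma 14. W.h.p., for polynomially many iterations, Algorithm 2 implements Algorithm 1 with valid records, and every state is centered.*

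*Proof.* Consider the process up to the first failure of any of these claims.

*The sample is valid.* By the inequality of arithmetic and geometric means, $\pi_j\ge2\sqrt{n_i}\,|g_j|/\beta$. Both $|D_{jj}-1|$ and the variance of $D_{jj}$ are at most $1/\pi_j$. Summing over the rows of block $i$ gives

$$\|(D_i-I)g_i\|^2\le\sum_j\frac{\beta^2}{4n_i}\le\beta^2,\qquad\mathbb E\|(D_i-I)g_i\|^2\le\sum_j\frac{\beta|g_j|}{2\sqrt{n_i}}\le\beta\|g_i\|.$$

By (F4), the rates $\pi^0$ satisfy the hypothesis of (F1), both for $B$ and for $B'$. Hence all the sampled Gram matrices have accuracy $O(\beta)$.

*Movement between refreshes is small.* Fix a block and a starting iteration. Multiply the indicator that no refresh has occurred by the exponential of the accumulated Poisson means. This is a nonnegative martingale. So w.h.p. the means sum to at most $\Lambda$ over every run of iterations without a refresh.

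We have $\chi_i=O(\beta\lambda_i)$. By (F4), also $\|B_iJ\|_F\le\beta\lambda_i'\sqrt{\bar w_i}$. Summing over the iterations since the last refresh,

$$\sum\chi_i=O(\Lambda\beta),\qquad\sum\|B_i'J\|_F=O(\Lambda\beta)\sqrt{\bar w_i}.\tag{12}$$

*The records are valid.* By (12) and Lemma 11(2), the quantities $s_i$, $N_i$ and $\log w_i$ move by $O(\Lambda\beta)$ between refreshes. The Newton step in a refresh therefore starts with decrement $O(\Lambda\beta)$ and ends with decrement at most $\beta$. By Lemma 4(4), a new record has error $O(\beta)$ in $\bar N_i$ and $\bar e_i$.

By Lemma 11(3), the change in $e_i$ since the last refresh is a drift of size $O(\Lambda\beta)$ plus $C_i^\top\sum(D_i-I)g_i$. The sum is a martingale with increments at most $\beta$. By (12), its predictable variation is $O(\Lambda\beta^2)$, so (F3) bounds it by $O(\Lambda\beta)$. Thus $\bar s_i$, $\bar w_i$, $\bar N_i$ and $\bar e_i$ always have error $O(\Lambda\beta)\le\alpha$.

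It follows that the matrices supplied in step 3 approximate $H^+$ and $H'^+$ within $\xi$. Lemma 11(4) gives the distance bound required by Lemma 13. Hence $G$ and $G'$ have accuracy $O(\Lambda^2\beta)\le\alpha$.

In particular, $\|B_i'G'\|_F^2\approx_{O(\Lambda^2\beta)}\sigma_i$. By (12), $\|B_i'G'\|_F$ differs from $\sqrt{\bar\sigma_i}$ by $O(\Lambda\beta)\sqrt{\bar w_i}$. Therefore $|\bar q_i-q_i|=O(\Lambda^2\beta)\le\alpha$.

*The states are centered.* By Lemma 9, after $k$ iterations the stopped process satisfies $\mathbb E\Psi\le(k+2)m$ and $\Psi'\le(k+2)m$. By Markov's inequality and a union bound, w.h.p. both potentials stay below $e^\Lambda/2$. This gives conditions 1 and 3 of Definition 5, and Lemma 9 gives condition 2. ∎

### 6.3 Path Following Analysis

**Theorem 19 (Restated main theorem).** *Suppose Assumption 3 holds, each $K_i$ has a $\nu$-self-concordant barrier, and the scaling time is $\mathcal T$. There is an algorithm that w.h.p. outputs $x\in K$ with $A^\top x=b$ and $c^\top x\le{\rm OPT}+\delta$. Its running time is*

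$$\widetilde O(\mathcal T+d^{2.5})\quad\text{if }\nu=1,\qquad\qquad\widetilde O\big(\sqrt\nu\,(\mathcal T+d^2\sqrt n)\big)\quad\text{for any }\nu.$$

*In the first case it uses $\widetilde O(\sqrt d)$ iterations. The hidden factor is a fixed power of $\log(nR\nu/\delta)$.*

*Proof.* By Lemma 16, it suffices to solve a prepared instance. Start from Lemma 14, run Algorithm 2 until $\rho\le\delta/(7\nu M)$, and apply Lemma 15. The output is correct by Lemma 18. The number of iterations is $T=\widetilde O(1/\eta)=\widetilde O(\sqrt{\nu M})$.

For the running time, (2) and the choice of $v$ give

$$n_i\le2n\bar w_i/M,\qquad\mathcal T_i\le2\mathcal T\bar w_i/M.\tag{13}$$

**Cost of sampling.** By (13) and Lemma 11(1), $\mathbb E\sum_j\pi_j=\widetilde O(d+n/\sqrt M)$. Each sampled row costs $\widetilde O(d)$. So steps 1 and 2, together with the sampling in step 3, take expected time $\widetilde O(d^2+nd/\sqrt M)$ per iteration.

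**Cost of inverse maintenance.** W.h.p., $D^0$ keeps $\widetilde O(d)$ rows. Since $T\ge\sqrt d$, Lemma 13 bounds the total cost by $\widetilde O(Td^2)$.

**Cost of refreshes.** Generating a count costs $\widetilde O(d)$ per unit of its mean, which is dominated by the cost of a refresh. By (13),

$$\sum_i\mathcal T_i\lambda_i\le\frac{2\mathcal T}{\sqrt M}\sum_i\bar w_i\Big(\frac{\|g_i\|^2}{\beta^2}+a_i^2+a_i'^2\Big)+\frac{\mathcal T}{\sqrt M}=O\Big(\frac{\mathcal T}{\sqrt M}\Big).$$

In Lewis mode, $BJ$ has rank at most $r$ and operator norm $O(1)$, so $\|BJ\|_F^2=O(r)$. Hence $\mathbb E\sum_i\mathcal T_i\lambda_i'=\widetilde O(\mathcal T\sqrt{r/d})$. By Lemma 13, these terms sum to $\widetilde O(T\mathcal T/\sqrt d)$ over all iterations.

**Total cost.** Including the initial and final processing, the expected time up to the first failure is

$$\widetilde O\big(T(d^2+\mathcal T/\sqrt M)\big)=\widetilde O\big(\sqrt\nu\,(\mathcal T+d^2\sqrt M)\big).$$

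Abort any run that exceeds four times this bound, and make up to $\Lambda$ attempts. W.h.p. some attempt finishes, and every attempt that finishes is correct. Taking $M=d$ in Lewis mode and $M=n$ in fixed mode proves the theorem. ∎

Theorem 1 follows, since $d^2\sqrt n\le nd+d^3$.

*Proof of Corollary 2.* The unit ball has the 1-self-concordant barrier $-\log(1-\|x\|^2)$. The truncated cone has the 3-self-concordant barrier $-\log(u^2-\|z\|^2)-\log(R-u)$ and the interior point $(R/2,0)$.

Each Hessian is a multiple of the identity plus a matrix of rank at most three. Its inverse has a factor $C_i$ of the same form, so $\mathcal T_i=O(n_id)$. Part 2 now follows from Theorem 19.

For part 1, take unit balls and $b=0$. This instance is prepared, with $x^0=0$ and $R=2+\|c\|$. By (11), the algorithm returns a pair $(x,y)$ with

$$\sum_i\|A_iy-c_i\|\le-c^\top x+\delta.$$

For every $\tilde y$ we have $\sum_i\|A_i\tilde y-c_i\|\ge\langle x,A\tilde y-c\rangle=-c^\top x$. So $y$ is within $\delta$ of optimal. ∎
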